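# LOCAL ASYMPTOTICS FOR FREE KNOT SPLINE REGRESSION

Claude

*Autonomous unpublished manuscript*

We find the limit distribution, at a point, of the univariate least squares spline of any fixed order $k$ whose knots are chosen from the data, in number and position, by charging a penalty for each knot. The errors are i.i.d. and sub-Gaussian. The penalty is nonrandom, exceeds an explicit multiple of $\log n$ and grows more slowly than every power of $n$. For Gaussian errors with known variance, this includes BIC with two parameters per knot. Consider an interior point at which the design density and the $k$th derivative of a bounded regression function are nonzero and Hölder continuous. Near this point the selected knots become equally spaced, and the position of the point within its knot interval becomes uniformly distributed. The normalized estimation error converges to the $k$th Bernoulli polynomial of a uniform variable. The knots are also asymptotically independent of the nearby errors. The usual fixed knot confidence interval for the regression function has coverage tending to zero. The same interval has asymptotically correct coverage if the spline is first refitted with a higher degree, on the same knots and the same data.

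*AMS subject classifications.* Primary 62G08; secondary 62G20, 62G15, 41A15.

*Key words and phrases.* Bernoulli polynomial, BIC, free knots, inference after model selection, monospline, regression spline.

## 1. Introduction

Much of the appeal of regression splines comes from letting the data place the knots. The procedures reviewed by Stone, Hansen, Kooperberg and Truong (1997) search over the number and positions of the knots and compare the fits by a penalized criterion such as BIC.

The distribution theory for spline estimates at a point, however, concerns knots that are placed without looking at the responses. Zhou, Shen and Wolfe (1998) found the asymptotic bias for nearly equally spaced knots. Huang (2003) viewed the estimate as an orthogonal projection, proved that its variance term is asymptotically normal, and bounded its bias by the best uniform approximation error. This theory has been carried much further by Belloni, Chernozhukov, Chetverikov and Kato (2015), Chen and Christensen (2015), Cattaneo, Farrell and Feng (2020) and Cattaneo, Feng and Shigida (2024). Kang (2021) allows a search over the number of terms in a given series. These results do not cover a search over knot positions.

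For free knots, global rates of convergence are well understood; see Barron, Birgé and Massart (1999), Stone and Huang (2002), Boysen, Kempe, Liebscher, Munk and Wittich (2009) and Shen, Han and Han (2020). Limit distributions are available when the regression function itself consists of finitely many parametric pieces [Feder (1975), Yao and Au (1989)]. Mao and Zhao (2003) and Kooperberg and Stone (2004) constructed confidence intervals by treating the knots as parameters or by bootstrapping, and assessed them by simulation. We know of no earlier limit distribution in the nonparametric case, where the regression function is smooth and the number of selected knots diverges. The difficulty is that a long run of knots can slide together at almost no cost. The usual expansion about a well separated optimal knot sequence is then unavailable.

In this paper we obtain such a limit distribution. Let

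$$Y_i=\mu(X_i)+\varepsilon_i,\qquad 1\le i\le n,$$

with $X_i\in[0,1]$. Fix $k\ge1$. A *spline of order* $k$ is a right continuous piecewise polynomial $g$ of degree less than $k$. A point is a *knot of multiplicity* $r$ if the lowest derivative of $g$ that jumps there is $g^{(k-r)}$. Knots are always counted with multiplicity, and $J(g)$ is their number in $(0,1)$. The free knot estimate $\hat\mu$ minimizes

$$\sum_{i=1}^n\{Y_i-g(X_i)\}^2+\lambda J(g)\tag{1.1}$$

over all splines of order $k$, with no restriction on the knots. The infimum need not be attained, so we let $\hat\mu$ be any measurable choice that comes within 1 of it.

Our results hold under Conditions 2.1–2.3. These require i.i.d. sub-Gaussian errors, a bounded regression function and a penalty between an explicit multiple of $\log n$ and $n^{o(1)}$. At the point $x$ of interest, it is enough that $\mu^{(k)}$ and the design density $p$ be nonzero and Hölder continuous.

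Section 2 rescales the estimation error near $x$ and approximates the criterion by a Gaussian one. Section 3 shows that the knots near $x$ approach an arithmetic progression with an explicit step $h\asymp(\lambda/n)^{1/(2k+1)}$, and that

$$\frac{\hat\mu(x)-\mu(x)}{h^k}\ \Rightarrow\ -\frac{\mu^{(k)}(x)}{k!}\,b_k(U),$$

where $b_k$ is the $k$th Bernoulli polynomial and $U$ is uniform on $[0,1]$. Section 4 shows that the asymptotic normality of the variance term in Huang (2003) survives knot selection, with the fixed knot standard error unchanged. This yields valid confidence intervals for $\mu(x)$ without sample splitting. Section 5 proves a preliminary bound used throughout. The Appendix solves the variational problem that arises in the limit.

Three earlier ideas enter the proofs.

- Bernoulli polynomials govern best approximation by splines with variable knots [Barrow and Smith (1978)]. The optimality of equal spacing for periodic monosplines is proved by counting zeros [Zhensykbaev (1977), Bojanov (1981)]. We adapt this counting to stationary random monosplines on the line.
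- To show that the limit is stationary, we deform the noise slowly in two opposite directions. This device comes from the study of spin systems in random fields [Aizenman and Wehr (1990), Dario, Harel and Peled (2024)].
- The preliminary bound compares the estimate with local modifications of itself, as Boysen et al. (2009) and Peng (2026) do for other estimates.

The results concern one covariate, a fixed $\mu$ and a fixed $x$. They apply to near minimizers of (1.1), and we make no claim about stepwise algorithms. We give no rate for the convergence in distribution, which relies on $\lambda\to\infty$ and may be slow.

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. An event holds *with high probability* (w.h.p.) if its probability is $1-O(n^{-c})$. For an interval $K$, we write $|K|$ for its length and set

$$\langle f,g\rangle_K=\sum_{X_i\in K}f(X_i)g(X_i),\qquad \|f\|_K^2=\langle f,f\rangle_K .$$

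Here $\varepsilon$ is regarded as a function on the design points.

## 2. The estimation error as a monospline

The following conditions are assumed throughout.

CONDITION 2.1. The $X_i$ are i.i.d. with density $p$ on $[0,1]$, and $\mu$ is bounded. The errors are i.i.d. and independent of the design. They have mean zero and variance $\sigma^2>0$, and $Ee^{u\varepsilon_1}\le e^{\tau^2u^2/2}$ for all real $u$.

CONDITION 2.2. The point $x$ lies in $(0,1)$ and $p(x)>0$. There are $\eta>0$ and a polynomial $T$ of degree $k$, with leading coefficient $\beta\neq0$, such that as $y\to x$,

$$\mu(y)=T(y)+O(|y-x|^{k+\eta}),\qquad p(y)=p(x)+O(|y-x|^\eta).$$

CONDITION 2.3. The penalty $\lambda=\lambda_n$ is nonrandom, $\log\lambda=o(\log n)$, and

$$\liminf_n\frac{\lambda}{\log n}>\frac{4k}{2k+1}\,\tau^2 .$$

For smooth $\mu$ we have $\beta=\mu^{(k)}(x)/k!$. For Gaussian errors $\tau=\sigma$, so the BIC penalty $\lambda=2\sigma^2\log n$ is allowed. A penalty such as $(\log n)^{1.1}$ is allowed whatever the value of $\tau$. In the proofs we assume that $\beta>0$, replacing $Y$ by $-Y$ if necessary.

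### 2.1. Rescaling

A *monospline* is a function on $\mathbb R$ of the form $t^k$ plus a spline of order $k$ with locally finitely many knots. Let $b_k$ be the function of period 1 that equals the monic $k$th Bernoulli polynomial on $[0,1)$. It is a monospline with mean zero and simple knots at the integers. Set

$$a=\Big(2k\int_0^1b_k^2\Big)^{-1},\qquad h=\Big(\frac{a\lambda}{np(x)\beta^2}\Big)^{1/(2k+1)},\qquad m=np(x)h,\qquad L=\lceil\lambda^2\rceil.\tag{2.1}$$

Then $m\beta^2h^{2k}=a\lambda$ and $c\log^2n\le L=n^{o(1)}$. Extend each spline $g$ to $\mathbb R$ by its end pieces, and define the monospline

$$v_g(t)=\frac{T(x+ht)-g(x+ht)}{\beta h^k}.$$

Write $v_n=v_{\hat\mu}$, so that $\hat\mu(x)-\mu(x)=-\beta h^kv_n(0)$.

Call a monospline *$A$-regular* if it is bounded by $A$ on $[-2L,2L]$ and every subinterval of $[-2L,2L]$ of length $1/A$ contains at most $k$ of its knots. Such a function has bounded variation on unit subintervals, with a bound depending only on $A$ and $k$. Its knot gaps there are also bounded, because a monic polynomial of degree $k$ cannot be bounded by $A$ on an interval longer than $4A^{1/k}$.

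LEMMA 2.1. *There is a constant $A$ such that $v_n$ is $A$-regular w.h.p.*

The proof is given in Section 5 and uses only Section 2.2. From now on, $A$ denotes this constant.

### 2.2. B-splines

We use the following facts from de Boor (2001), Chapters IX–XI. Let $(t_j)$ be a nondecreasing sequence, unbounded in both directions, with $t_j<t_{j+k}$. A finite knot sequence is padded with distant artificial knots.

The B-spline $B_j$ of order $k$ is supported on the *span* $[t_j,t_{j+k}]$. The $B_j$ are nonnegative and sum to one. Every spline with knots among the $t_j$ has a unique expansion $\sum_j\gamma_jB_j$. By the de Boor–Fix formula, $\gamma_j$ is determined by $t_j,\dots,t_{j+k}$ and the restriction of the spline to the span. Moreover, $|\gamma_j|$ is at most $C_k$ times the maximum modulus of the spline on a longest knot interval of the span.

LEMMA 2.2. *The monosplines with knots among the $t_j$ are exactly the functions*

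$$v(t)=\sum_j\{\xi_j+Q_j(t)\}B_j(t),\qquad Q_j(t)=k\int_{t_j}^t\prod_{i=1}^{k-1}(t_{j+i}-u)\,du.\tag{2.2}$$

*The coefficient $\xi_j$ is determined by $t_j,\dots,t_{j+k}$ and the restriction of $v$ to the span. It is bounded in terms of the maximum of $|v|$ on the span and the length $t_{j+2k}-t_{j-k}$.*

PROOF. Marsden's identity states that

$$(t-u)^{k-1}=\sum_jB_j(t)\prod_{i=1}^{k-1}(t_{j+i}-u).$$

Integrating over $u$ from $0$ to $t$ gives $t^k=\sum_j\{Q_j(t)-Q_j(0)\}B_j(t)$. Thus (2.2) says that $v-t^k$ has B-spline coefficients $\xi_j+Q_j(0)$. This proves the first two assertions. For the third, apply the coefficient bound to $v-\sum_jQ_jB_j$. □

We also need an empirical form of the coefficient bound. Set

$$\ell=(\log n)^2/n,\qquad \mathcal I=[x-3Lh,x+3Lh].$$

W.h.p., every interval $K\subset\mathcal I$ satisfies

$$\#\{i:X_i\in K\}\le Cn\max(|K|,\ell),\qquad \|q\|_K^2\ge cn|K|\sup_Kq^2\quad\text{if }|K|\ge\ell,\tag{2.3}$$

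for all polynomials $q$ of degree below any fixed bound. To see this, apply Bernstein's inequality to the cells of a grid of mesh $(\log n)^{3/2}/n$. Then note that, by Markov's polynomial inequality, $|q|$ exceeds half its maximum on a subinterval of $K$ of length $c|K|$.

Consequently, if $g=\sum_j\gamma_jB_j$ has any fixed order $r$, and $B_j$ has span $S\subset\mathcal I$ with $|S|\ge r\ell$, then

$$\gamma_j^2\le C\|g\|_S^2/(n|S|).\tag{2.4}$$

### 2.3. Gaussian approximation of the criterion

Let $\mathcal W=[x-Lh,x+Lh)$. Let $\mathcal F$ be generated by the design and by the errors at design points outside $\mathcal W$. For finite $n$, integrals without limits are over $[-L,L]$. Integrals of functions of bounded variation against a continuous path are defined pathwise, by parts.

LEMMA 2.3. *On an enlarged probability space there is a two-sided standard Brownian motion $W$, depending on $n$ and independent of $\mathcal F$, with the following property. W.h.p., every $f$ of bounded variation on $[-L,L]$ satisfies*

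$$\Big|\frac1m\sum_{X_i\in\mathcal W}f_i-\int f\Big|+\Big|\frac1{\sigma\sqrt m}\sum_{X_i\in\mathcal W}\varepsilon_if_i-\int f\,dW\Big|\le n^{-c}\|f\|_{BV}.$$

*Here $f_i=f((X_i-x)/h)$, and $\|f\|_{BV}$ is the supremum norm plus the total variation.*

PROOF. Generate the errors in $\mathcal W$ by assigning an i.i.d. sequence, independent of $\mathcal F$, to the design points in increasing order. By Komlós, Major and Tusnády (1976), its partial sums $S_j$ can be coupled with a Brownian motion $W_0$ so that $\max_{j\le n}|S_j-\sigma W_0(j)|\le C\log n$ w.h.p.

By Bernstein's inequality and Condition 2.2, the number of design points in $[x-Lh,x+th)$ is $m\{t+L+O(n^{-c})\}$ w.h.p., uniformly in $|t|\le L$. Let $W$ have the increments of $m^{-1/2}W_0(m(t+L))$ on $[-L,L]$. The modulus of continuity of Brownian motion gives the claim for indicators of intervals. Integration by parts gives it in general. □

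Now write $Y-g=(Y-T)+(T-g)$ and expand the square. The cross term that involves $\mu-T$ is $O(\lambda L^{k+\eta+1}h^\eta)=o(1)$ for regular $v_g$. Hence, on the event of Lemma 2.3, for each $A'$ and uniformly over $A'$-regular $v_g$,

$$\|Y-g\|_{\mathcal W}^2-\|Y-T\|_{\mathcal W}^2=a\lambda\int v_g^2+2\sigma\sqrt{a\lambda}\int v_g\,dW+o(1).\tag{2.5}$$

Let $\mathcal R$ be the set of splines $g$ for which $v_g$ is $2A$-regular. Define

$$H(g)=\frac1{2\sigma\sqrt{a\lambda}}\Big\{a\lambda\int v_g^2+\lambda J(g)+\sum_{X_i\notin\mathcal W}(Y_i-g(X_i))^2\Big\}-H_0,$$

where $H_0$ is chosen so that $\inf_{\mathcal R}H=0$. The function $H$ is $\mathcal F$-measurable, and so it is independent of $W$. Our arguments are based on the optimal value

$$\Psi(W)=\inf_{g\in\mathcal R}\Big\{H(g)+\int v_g\,dW\Big\}.$$

Since $|\Psi(W)|\le CL\max_{[-L,L]}|W|$, we have $E\Psi(W)^2\le CL^3$. By Lemma 2.1 and (2.5), w.h.p.

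$$\hat\mu\in\mathcal R\qquad\text{and}\qquad H(\hat\mu)+\int v_n\,dW\le\Psi(W)+C\lambda^{-1/2}.\tag{2.6}$$

A *test function* is a compactly supported function $\phi$ of bounded variation that does not depend on $n$. We write $W+\phi$ for the path with differential $dW+\phi\,dt$. The functional $\Psi$ is concave, and for every path

$$|\Psi(W+\phi)-\Psi(W)|\le2A\|\phi\|_1.\tag{2.7}$$

By the Cameron–Martin formula, the law of $W+\phi$ has a density with bounded second moment relative to the law of $W$. So if an $\mathcal F$-measurable functional of $W$ tends to zero in probability, it still does so when evaluated at $W+\phi$. We refer to this as *contiguity*.

The next lemma recovers the estimate from the optimal value. For $\delta>0$, set

$$\Psi_{\delta,\phi}(W)=\{\Psi(W+\delta\phi)-\Psi(W)\}/\delta.$$

LEMMA 2.4. *For every test function $\phi$ there is a constant $C_\phi$ such that*

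$$\limsup_nE\min\Big\{1,\Big|\int v_n\phi-\Psi_{\delta,\phi}(W)\Big|\Big\}\le C_\phi\delta,\qquad\delta>0.$$

PROOF. Use $\hat\mu$ as a competitor in $\Psi(W\pm\delta\phi)$. By (2.6), w.h.p.

$$\Psi_{\delta,\phi}(W)-o(1)\le\int v_n\phi\le-\Psi_{\delta,-\phi}(W)+o(1).\tag{2.8}$$

Apart from the $o(1)$ terms, the two bounds differ by

$$\{2\Psi(W)-\Psi(W+\delta\phi)-\Psi(W-\delta\phi)\}/\delta,$$

which is nonnegative by concavity. Condition on $\mathcal F$ and on the part of $W$ that is independent of $\int\phi\,dW$. By (2.7), the conditional mean of $\Psi(W+s\phi)$ is a Lipschitz function of $s$ convolved with a fixed normal density. Its second derivative is therefore bounded by a constant $C_\phi$. Hence the displayed difference has mean at most $C_\phi\delta$. □

## 3. Limit distribution of the knots and of the estimate

### 3.1. Main result

Number the knots $\hat t_j$ of $\hat\mu$ in nondecreasing order, so that $\hat t_0\le x<\hat t_1$. Let

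$$U_n=\frac{x-\hat t_0}{\hat t_1-\hat t_0}$$

be the relative position of $x$ in its knot interval. By Lemma 2.1, each fixed $\hat t_j$ exists w.h.p.

THEOREM 3.1. *Suppose Conditions 2.1–2.3 hold, and let $h$ be given by (2.1). Then:*

(i) *$(\hat t_{j+1}-\hat t_j)/h\to1$ in probability for every fixed integer $j$;*

(ii) *$U_n\Rightarrow U$, where $U$ is uniform on $[0,1]$;*

(iii) *$\hat\mu(x)-\mu(x)=-\beta h^k\{b_k(U_n)+o_P(1)\}$.*

Part (iii) has the form of the bias expression of Zhou, Shen and Wolfe (1998). They assumed that adjacent knot gaps are asymptotically equal, and Huang (2003, Section 5.3) asked whether so strong an assumption could be relaxed. By part (i), knots selected by (1.1) have this property near $x$ automatically.

The meaning of the expression also changes. For fixed knots it is a nonrandom bias. Here it is the leading random term, and its limit has mean zero.

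The penalty determines the size of this term, so there is a simple pivot. Let $N_n$ be the number of design points in $[\hat t_0,\hat t_1)$.

COROLLARY 3.1. *Under Conditions 2.1–2.3,*

$$\sqrt{\frac{N_n}{a\lambda}}\,\{\hat\mu(x)-\mu(x)\}\Rightarrow-\operatorname{sign}(\beta)\,b_k(U).$$

*Hence, if $q_{1-\alpha}$ is the $(1-\alpha)$th quantile of $|b_k(U)|$, the interval $\hat\mu(x)\pm q_{1-\alpha}\sqrt{a\lambda/N_n}$ covers $\mu(x)$ with probability tending to $1-\alpha$.*

Once $\lambda$ is given, this interval requires no estimate of a variance, a density or a derivative. For step functions, $a=6$ and the limit is uniform on $[-\frac12,\frac12]$. For cubic splines, $a=525/2$ and $b_4(U)=U^2(1-U)^2-1/30$.

### 3.2. Proofs

Call a bounded monospline $v$ a *ground state* if

$$a\int_{\mathbb R}(w^2-v^2)+J(w)-J(v)\ge0\tag{3.1}$$

for every monospline $w$ that agrees with $v$ outside a bounded interval. The difference of the knot counts is taken over any larger interval.

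Let $\pi_n$ be the counting measure of the knots of $v_n$. We use local $L_2$ convergence for functions and vague convergence for measures.

LEMMA 3.1. *The pairs $(v_n,\pi_n)$ are tight. In every subsequential limit $(v,\pi)$, almost surely $v$ is a ground state, $|v|\le A$, and $\pi$ is the counting measure of the knots of $v$.*

PROOF. Tightness follows from Lemma 2.1 and Helly's theorem. By (2.5) and the definition of $\hat\mu$, the following holds w.h.p. For each $A'$, uniformly over $A'$-regular monosplines $w$ that agree with $v_n$ outside $[-L/2,L/2]$,

$$a\int(w^2-v_n^2)+J(w)-J(v_n)+2\sigma\sqrt{a/\lambda}\int(w-v_n)\,dW\ge-o(1).\tag{3.2}$$

Use Skorokhod's representation and pass to a further subsequence. We may then assume that, almost surely, $(v_n,\pi_n,W)$ converges, and that regularity and (3.2) hold for all large $n$.

The knots of $v_n$ converge to the atoms of $\pi$, the spans are bounded below in length, and the coefficients in (2.2) are bounded. B-splines with nondegenerate spans depend continuously on their knots in $L_2$. Thus $v$ is a monospline with knots among the atoms of $\pi$. By the uniqueness of (2.2), the coefficients of $v_n$ converge to those of $v$.

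Let $w$ agree with $v$ outside $[-R+1,R-1]$, where $\pm R$ are not atoms of $\pi$. Expand $w$ as in (2.2), using its own knots in $[-R,R]$ and the atoms of $\pi$ outside. Define $w_n$ by (2.2) with the knots of $w$ in $[-R,R]$ and the knots of $v_n$ outside. For spans that meet $[-R,R]$ use the coefficients of $w$, and for the others use those of $v_n$.

Then $w_n=v_n$ outside a fixed bounded interval, and $w_n$ is $A'$-regular for some $A'$ and all large $n$. By the locality assertion of Lemma 2.2, $w$ and $v$ have the same coefficients on spans that miss $[-R,R]$. Hence $w_n\to w$. Substituting $w_n$ in (3.2) and letting $n\to\infty$ gives

$$a\int_{\mathbb R}(w^2-v^2)+\#\{\text{knots of $w$ in }[-R,R]\}-\pi[-R,R]\ge0.$$

The choice $w=v$ shows that $\pi$ counts exactly the knots of $v$. The inequality is then (3.1). □

LEMMA 3.2. *Every subsequential limit $v$ of $v_n$ is stationary: $v(\cdot+z)$ has the law of $v$ for each real $z$.*

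PROOF. Fix $z$. Let $\chi$ be smooth, equal to 1 on $[-\frac14,\frac14]$ and equal to 0 outside $[-\frac12,\frac12]$. Set

$$\Theta_s(t)=t+sz\chi(t/L).$$

For $|s|\le1$ and large $n$, this is a diffeomorphism of $[-L,L]$. Define paths $W^\pm$ by

$$\int f\,dW^\pm=\int(f\circ\Theta_{\pm1})\sqrt{\Theta_{\pm1}'}\,dW.$$

The map applied to $f$ is an isometry of $L_2$. So each of $W^\pm$ is a Brownian motion independent of $\mathcal F$. We first show that

$$\Delta(W):=\Psi(W^+)+\Psi(W^-)-2\Psi(W)\to0\quad\text{in probability}.\tag{3.3}$$

Work on the event that $v_n$ is $A$-regular, (2.6) holds, and $W$ oscillates by at most $\sqrt\lambda$ on each unit subinterval of $[-L,L]$. This event has high probability. Expand $v_n$ as in (2.2). Let $v^{[s]}$ be the monospline with the same coefficients $\xi_j$ and with knots $\Theta_s(t_j)$. Set

$$f_s=(v^{[s]}\circ\Theta_s)\sqrt{\Theta_s'}.$$

We claim that $f_s$ extends analytically to complex $|s|\le cL$, and that its supremum and its variation on each unit subinterval of $[-L,L]$ are bounded there.

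By the B-spline recurrence, on each knot interval $B_j(t)$ is a sum of at most $2^{k-1}$ products of ratios $(t-t_i)/(t_l-t_i)$, each lying in $[0,1]$. Also, $Q_j(t)$ is a fixed polynomial in the bounded differences $t-t_j$ and $t_{j+i}-t_j$. To pass from $v_n$ to $v^{[s]}\circ\Theta_s$, we multiply each difference $u-u'$ in these formulas by

$$1+sz\,\frac{\chi(u/L)-\chi(u'/L)}{u-u'}.$$

For complex $|s|\le cL$, these factors and $\Theta_s'$ are within $\frac12$ of 1 and have bounded derivatives in $u$. The $\xi_j$ are bounded, and so is the number of knots in a unit interval. This proves the claim.

It follows that

$$G(s)=\frac{\sqrt{a\lambda}}{2\sigma}\int f_s^2+\int f_s\,dW$$

is analytic and bounded by $CL\sqrt\lambda$ on $|s|\le cL$. Cauchy's estimates give

$$|G(1)+G(-1)-2G(0)|\le C\sqrt\lambda/L,\qquad \sup|f_{\pm1}-v_n|\le C/L.$$

Hence $v^{[\pm1]}$ are $2A$-regular. The corresponding splines agree with $\hat\mu$ outside $\mathcal W$ and have no more knots than $\hat\mu$. Moreover,

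$$\int(v^{[\pm1]})^2=\int f_{\pm1}^2,\qquad\int v^{[\pm1]}\,dW^\pm=\int f_{\pm1}\,dW.$$

Using these splines as competitors, we obtain

$$\Psi(W^\pm)\le H(\hat\mu)+\int v_n\,dW+G(\pm1)-G(0).$$

By (2.6), $\Delta(W)\le C\lambda^{-1/2}$ w.h.p. On the other hand, $E\Delta(W)=0$ and $E\Delta(W)^2\le CL^3=n^{o(1)}$. Therefore $E|\Delta(W)|=2E\max\{\Delta(W),0\}\to0$, which proves (3.3).

Next let $\phi$ be a test function. For large $n$,

$$(W+\delta\phi)^\pm=W^\pm+\delta\phi(\cdot\mp z).$$

By (3.3) and contiguity, $\Delta(W+\delta\phi)-\Delta(W)\to0$ in probability. Enlarging the probability space, choose $v_n^\pm$ so that $(H,W^\pm,v_n^\pm)$ has the law of $(H,W,v_n)$. Apply Lemma 2.4 to each of the three triples and let $\delta\downarrow0$. This gives

$$\int\{v_n^+(t+z)+v_n^-(t-z)-2v_n(t)\}\phi(t)\,dt\to0\quad\text{in probability}.$$

Along a further subsequence, $(v_n^+,v_n^-,v_n)$ therefore converges in law to a triple $(v^+,v^-,v)$ whose components have the same law and satisfy

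$$v^+(\cdot+z)+v^-(\cdot-z)=2v.$$

Set $M(u)=E\int_u^{u+1}v^2$. The parallelogram identity gives

$$M(u+z)+M(u-z)-2M(u)=2E\int_u^{u+1}\{v^+(t+z)-v(t)\}^2\,dt\ge0.$$

The function $M$ depends only on the law of $v$, and $z$ was arbitrary. So $M$ is continuous, bounded and midpoint convex on $\mathbb R$, and hence constant. The right side must then vanish, so $v^+(\cdot+z)=v$ almost surely. Since $v^+$ has the law of $v$, the lemma follows. □

PROOF OF THEOREM 3.1. By Lemmas 3.1 and 3.2, every subsequential limit of $v_n$ is a stationary ground state. By Theorem A.1 in the Appendix, it equals $b_k(\cdot+U)$ with $U$ uniform. Thus $(v_n,\pi_n)$ converges in law to $b_k(\cdot+U)$ together with the counting measure of $\mathbb Z-U$.

Almost surely, $0$ is not a limiting knot. The continuous mapping theorem therefore gives (i) and (ii). It also gives $v_n(0)-b_k(U_n)\to0$ in probability, because $L_2$ convergence of polynomials of degree $k$ on a neighborhood of $0$ implies convergence at $0$. This is (iii). □

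PROOF OF COROLLARY 3.1. By part (i) and Lemma 2.3, $N_n/m\to1$ in probability. Also, $|\beta|h^k=\sqrt{a\lambda/m}$, and $|b_k(U)|$ has a continuous distribution. □

## 4. Asymptotic normality after knot selection

### 4.1. Refitting on the selected knots

Fix $r\ge k$. Let $\hat G$ be the linear space of splines of order $r$ on the knot sequence of $\hat\mu$. Let $\hat\mu_r$ and $\tilde\mu_r$ be least squares fits in $\hat G$ to the $Y_i$ and to the $\mu(X_i)$, respectively.

We show below that, w.h.p., their values at $x$ are unique and have the form

$$\hat\mu_r(x)=\sum_iw_iY_i,\qquad\tilde\mu_r(x)=\sum_iw_i\mu(X_i),$$

with the usual least squares weights $w_i$. Set

$$\mathrm{SD}_r=\sigma\Big(\sum_iw_i^2\Big)^{1/2}.$$

This is the standard error that one would report if the knots had been fixed in advance. Since the weights now depend on the responses, $\tilde\mu_r(x)$ and $\mathrm{SD}_r$ are no longer the conditional mean and standard deviation given the design.

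THEOREM 4.1. *Suppose Conditions 2.1–2.3 hold.*

(i) *For every $r\ge k$,*

$$\Big(U_n,\ \frac{\hat\mu_r(x)-\tilde\mu_r(x)}{\mathrm{SD}_r}\Big)\Rightarrow(U,Z),$$

*where $Z$ is standard normal and independent of $U$. Also, $m\,\mathrm{SD}_r^2$ converges in law to a positive, finite random variable.*

(ii) *If $r>k$, then $\{\hat\mu_r(x)-\mu(x)\}/\mathrm{SD}_r\Rightarrow N(0,1)$.*

(iii) *If $r=k$, then $|\hat\mu_r(x)-\mu(x)|/\mathrm{SD}_r\to\infty$ in probability.*

Consider the interval $\hat\mu_r(x)\pm z_{1-\alpha/2}\mathrm{SD}_r$, where $z_{1-\alpha/2}$ is the normal quantile and $\sigma$ may be replaced by a consistent estimate. By (i), it covers the projection $\tilde\mu_r(x)$ with probability tending to $1-\alpha$. Its coverage of $\mu(x)$ tends to zero if $r=k$ and to $1-\alpha$ if $r>k$.

For example, one may select knots with cubic splines, refit a quartic spline to the same data and then ignore the selection. The error of the refitted estimate is smaller than that of $\hat\mu$ by a factor of order $\sqrt\lambda$. This gain uses the extra smoothness $\eta$ in Condition 2.2.

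For fixed knots, raising the degree to remove the bias was recommended by Huang (2003, Section 5.3); see also Cattaneo, Farrell and Feng (2020). Theorem 4.1 shows that it remains valid when the same observations have determined all the knots.

### 4.2. Proofs

LEMMA 4.1. *The pair $(v_n,W)$ converges in law to $(b_k(\cdot+U),W)$, where $U$ and the limiting Brownian motion are independent.*

PROOF. Let $\mathcal D$ be the space of test functions $\phi$ with $\sum_{j\in\mathbb Z}\phi(\cdot+j)=0$. It is dense in $L_2(\mathbb R)$, because any test function $\phi$ is the $L_2$ limit of

$$\phi-N^{-1}\sum_{j=1}^N\phi(\cdot-j)\in\mathcal D.$$

Each $\phi\in\mathcal D$ is orthogonal to all functions of period 1. So $\int v_n\phi\to0$ in probability, by the proof of Theorem 3.1. From (2.8) with $\delta=1$,

$$\Psi(W+\phi)-\Psi(W)\le o_P(1),\qquad\Psi(W-\phi)-\Psi(W)\le o_P(1).$$

By contiguity, we may replace $W$ by $W+\phi$ in the second inequality. Together with the first, this shows that $\Psi(W+\phi)-\Psi(W)\to0$ in probability.

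Let $\phi_1,\dots,\phi_d\in\mathcal D$ be orthonormal. By (2.7), the last convergence is uniform over bounded subsets of their linear span. By contiguity, this remains true with $W+\delta\psi$ in place of $W$, for any test function $\psi$. Set

$$Z_l=\int\phi_l\,dW,\qquad W^\circ=W-\sum_lZ_l\phi_l.$$

Since the $Z_l$ are tight,

$$\Psi_{\delta,\psi}(W)-\Psi_{\delta,\psi}(W^\circ)\to0\quad\text{in probability}.$$

The pair $(H,W^\circ)$ is independent of $(Z_1,\dots,Z_d)$. Apply Lemma 2.4 to finitely many $\psi$ and let $\delta\downarrow0$. We find that, in any joint limit $(v,W)$, the function $v$ is independent of $(Z_1,\dots,Z_d)$. Since $\mathcal D$ is dense, $v$ is independent of $W$. □

PROOF OF THEOREM 4.1. Work on the events of Lemmas 2.1 and 2.3 and of (2.3). The spans of order $r$ that meet $\mathcal W$ have lengths strictly between $ch$ and $C_0h$, for some integer $C_0$. By (2.4),

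$$g(x)^2\le C\|g\|_{[0,1]}^2/m,\qquad g\in\hat G.$$

So there is $\zeta\in\hat G$ with $\langle\zeta,g\rangle_{[0,1]}=g(x)$ for all $g\in\hat G$. The fitted values at $x$ are therefore unique, with weights $w_i=\zeta(X_i)$, and

$$\sum_iw_i^2=\zeta(x)\le C/m.$$

We show that the weights decay, following Douglas, Dupont and Wahlbin (1975) and Huang (2003, Lemma A.2). Let $E_l$ be the sum of $w_i^2$ over $|X_i-x|\ge lh$. For $C_0\le l\le L$, let $\zeta^*$ consist of those terms in the B-spline expansion of $\zeta$ whose spans meet $(x-lh,x+lh)$. Then $\zeta-\zeta^*$ vanishes on this interval, and so it is orthogonal to $\zeta$. The Cauchy–Schwarz inequality gives

$$E_l\le\sum_{|X_i-x|\ge lh}\zeta^*(X_i)^2\le C(E_{l-C_0}-E_{l+C_0}).$$

The second inequality follows from (2.3) and (2.4), since at most $2r$ terms of $\zeta^*$ contribute and their spans lie within $C_0h$ of $x\pm lh$. Hence $E_{l+C_0}\le\{C/(C+1)\}E_{l-C_0}$, and

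$$E_l\le Ce^{-cl}/m,\qquad 0\le l\le L.$$

This has two consequences. First, $\sum_{X_i\notin\mathcal W}|w_i|\le\sqrt{nE_L}$ tends to zero faster than every power of $n$. Second, by (2.4), the rescaled function $\zeta_n(t)=m\zeta(x+ht)$ has supremum and variation at most $Ce^{-c|l|}$ on each $[l,l+1]\subset[-L,L]$. Since $\max_i|\varepsilon_i|=O_P(\sqrt{\log n})$, Lemma 2.3 yields

$$\frac{\sqrt m}{\sigma}\{\hat\mu_r(x)-\tilde\mu_r(x)\}=\int\zeta_n\,dW+o_P(1),\qquad m\,\mathrm{SD}_r^2=\sigma^2\zeta_n(0).\tag{4.1}$$

The same lemma gives $\int\zeta_nB=B(0)+o(1)$ for each rescaled B-spline $B$ of $\hat G$ within a fixed distance of $0$.

Now take a Skorokhod representation in which the rescaled knots converge to $\mathbb Z-U$ and the Brownian motions converge locally uniformly. Any limit point $\zeta_U$ of $\zeta_n$ is an exponentially decaying spline of order $r$ on $\mathbb Z-U$. It satisfies $\int_{\mathbb R}\zeta_UB=B(0)$ for every B-spline $B$ on these knots.

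These equations determine $\zeta_U$, because the difference of two solutions is orthogonal to itself. They also give $\int_{\mathbb R}\zeta_U^2=\zeta_U(0)>0$. Thus $\zeta_n\to\zeta_U$ locally in $L_2$ and at $0$.

The variation bound gives convergence of the integrals against $W$ over bounded intervals. The exponential decay makes the remaining parts uniformly small in probability. The two quantities in (4.1) therefore converge, jointly with $U_n$, to

$$\int_{\mathbb R}\zeta_U\,dW\qquad\text{and}\qquad\sigma^2\zeta_U(0).$$

By Lemma 4.1, the first is $N(0,\zeta_U(0))$ given $U$. This proves (i).

If $r>k$, then $T\in\hat G$. Since $\sum_i|w_i|\le C$, and the weights outside $\mathcal W$ are negligible,

$$\tilde\mu_r(x)-\mu(x)=\sum_iw_i(\mu-T)(X_i)=O\big((Lh)^{k+\eta}\big).$$

This is $o(m^{-1/2})$, because $m^{-1/2}\asymp h^k/\sqrt\lambda$. Part (ii) follows.

If $r=k$, then $\hat\mu_k$ gives a value of (1.1) no larger than $\hat\mu$ does. So Theorem 3.1 applies to $\hat\mu_k$. Part (iii) follows, since $h^k\sqrt m\to\infty$ and $P(b_k(U)=0)=0$. □

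## 5. Regularity of the estimate

It remains to prove Lemma 2.1. We begin with two bounds on the errors.

On the event (2.3), the interval $\mathcal I$ contains at most $N^*=CnLh=n^{2k/(2k+1)+o(1)}$ design points. By Condition 2.3, we can fix $\kappa<1$ such that

$$\liminf_n\frac{\kappa\lambda}{2\tau^2\log N^*}>1.$$

LEMMA 5.1. *Fix $D\ge1$. The following hold w.h.p., uniformly over intervals $K\subset\mathcal I$ and piecewise polynomials $f$ of degree less than $k$.*

(i) *If $f$ has at most $j$ pieces on $K$, then $|\langle\varepsilon,f\rangle_K|\le\sqrt{(j+1)\kappa\lambda}\,\|f\|_K$.*

(ii) *Suppose $f$ has at most $D$ pieces on $K$, and either $|K|\le D\ell$ or $n|K|\sup_Kf^2\le D\lambda$. Then*

$$2\langle\varepsilon,f\rangle_K-\|f\|_K^2\le\{\kappa+o(1)\}\lambda.$$

PROOF. Condition on the design. Let $\Pi$ be the orthogonal projection onto a fixed subspace of $\mathbb R^n$ of dimension $d$. Covering the unit sphere of the subspace by a fine net gives, for every $\theta\in(0,1)$,

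$$P(|\Pi\varepsilon|^2>u)\le C_\theta^d\exp\{-(1-\theta)u/(2\tau^2)\}.\tag{5.1}$$

In (i), the vector of values of $f$ on $K$ lies in one of at most $(N^*+1)^{j+1}$ subspaces of dimension at most $kj$. Take $\theta$ small and $u=(j+1)\kappa\lambda$, and sum (5.1) over these subspaces and over $j$.

For (ii), let $K$ contain $N$ design points. If $N\le\log^3n$, set $f_1=f$ and regard each point as a block. Otherwise (2.3) shows that $|K|>D\ell$ and $N\le Cn|K|$, so that $\sup_Kf^2\le C\lambda/N$. In this case split the points into consecutive blocks of size $2^s$, where

$$\tfrac12\log^3n\le N/2^s\le\log^3n.$$

Obtain $f_1$ by setting $f$ to zero on the last block and on every block that is not contained in a single piece. Then $f-f_1$ has $O(1)$ pieces and $\|f-f_1\|_K^2=o(\lambda)$. By (i), $\langle\varepsilon,f-f_1\rangle_K=o(\lambda)$.

In both cases $f_1$ lies in a subspace of dimension at most $kD$. This subspace is determined by the first point of $K$, the block size and $2D$ block numbers, so there are at most $N^*(\log n)^C$ possibilities. By (5.1), w.h.p.

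$$2\langle\varepsilon,f_1\rangle_K-\|f_1\|_K^2\le|\Pi\varepsilon|^2\le\kappa\lambda$$

for all of them. Finally, $\|f\|_K\ge\|f_1\|_K$. □

PROOF OF LEMMA 2.1. Fix $y$ with $|y-x|\le2Lh$, and set $I=[y-h,y+h)$. All the bounds below are uniform in $y$. The polynomial $q=T-\beta(\cdot-y)^k$ has degree less than $k$. Set $e=\hat\mu-q$ and $\rho=\mu-q$. Then $|\rho|\le Ch^k$ on $I$, so by (2.3),

$$\|\rho\|_K^2\le C\lambda\max(|K|,\ell)/h,\qquad K\subset I.\tag{5.2}$$

*Step 1: the number of knots.* Let $\hat\mu$ have $j$ knots in the interior of $I$. Replacing $\hat\mu$ by $q$ on $I$ removes these knots and adds at most $2k$. By Lemma 5.1(i) and (5.2),

$$\begin{aligned}\|e\|_I^2+\lambda j&\le2\langle\varepsilon+\rho,e\rangle_I+2k\lambda+1\\&\le2\big\{\sqrt{\kappa(j+2)}+C\big\}\sqrt\lambda\,\|e\|_I+(2k+1)\lambda.\end{aligned}$$

Completing the square gives $j\le\{\sqrt{\kappa(j+2)}+C\}^2+2k+1$. Since $\kappa<1$, there is a constant $C_1$ with

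$$j\le C_1,\qquad\|e\|_I^2\le C_1\lambda.$$

Expand $e$ in B-splines on $I$, treating each end of $I$ as a knot of multiplicity $k$. By (2.4), the coefficient of a span $S$ with $|S|\ge k\ell$ satisfies

$$\gamma^2\le C\lambda/(n|S|).\tag{5.3}$$

*Step 2: the lengths of the spans.* We show that every span meeting $[y-h/2,y+h/2]$ has length at least $c_1h$. Let $M$ be a large constant and set $M'=(M+1)^{C_1}$. The constant $c_1$ will be small, depending on $M$.

Suppose some such span is shorter than $c_1h$. Whenever the current span has length $w$ and a span of length at most $w/2$ lies within distance $M'w$ of it, move to the latter. The process stops after travelling at most $2(M'+1)c_1h$. It ends at a span $S$ of length $w<c_1h$, and all spans within distance $M'w$ of $S$ are longer than $w/2$. For small $c_1$, the span $S$ is far from the ends of $I$, so it contains at least $k+1$ knots of $\hat\mu$.

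Start with $K=S$ and write $\bar w=\max(|K|,\ell)$. Whenever a knot lies to the left of $K$ within distance $M\bar w$, extend $K$ to that knot and update $\bar w$. There are at most $C_1$ extensions, so in the end $\bar w\le M'\max(w,\ell)$. For small $c_1$ and large $n$, the interval of length $M\bar w$ to the left of $K$ lies in $I$. On this interval $e$ is a single polynomial $e_0$.

Apply (2.3) on that interval and extrapolate $e_0$ to the shorter adjacent interval $K$. This gives $\sup_Ke_0^2\le C\lambda/(nM\bar w)$. Using also (5.2) and $M\bar w\le2h$, we get

$$\|e_0\|_K^2+\|\rho\|_K^2\le C\lambda/M,$$

with $C$ independent of $M$.

Take $K$ to be open on the right, and replace $e$ by $e_0$ on $K$. This exchanges at least $k+1$ knots for at most $k$ knots at the right end of $K$. By the definition of $\hat\mu$ and Lemma 5.1(i),

$$\begin{aligned}\lambda-1&\le\|\varepsilon+\rho-e_0\|_K^2-\|\varepsilon+\rho-e\|_K^2\\&\le2\langle\varepsilon,e\rangle_K-\|e\|_K^2+C\lambda/\sqrt M,\end{aligned}$$

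again with $C$ independent of $M$.

Lemma 5.1(ii) applies to $e$ on $K$, with $D$ depending on $M$. Indeed, if $w\le2k\ell$, then $|K|\le2kM'\ell$. Otherwise $|K|\le M'w$, every span meeting $K$ is longer than $w/2$, and (5.3) gives $\sup_Ke^2\le C\lambda/(nw)$. We conclude that

$$1\le\kappa+C/\sqrt M+o(1),$$

which is false for large $M$.

Thus any $k+1$ consecutive knots near $y$ cover a length of at least $c_1h$. By (5.3), $|e(y)|\le C\sqrt{\lambda/(nh)}\le Ch^k$. Since $v_n((y-x)/h)=-e(y)/(\beta h^k)$, the lemma follows. □

## APPENDIX: STATIONARY GROUND STATES ARE BERNOULLI MONOSPLINES

This Appendix identifies the limit in Section 3. The result is a counterpart on the whole line of the uniqueness theorems for periodic monosplines of least norm in Zhensykbaev (1977) and Bojanov (1981). We borrow their methods of counting zeros and comparing translates, but we do not use their results.

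Stationarity takes the place of periodicity through two elementary facts.

(S1) A stationary process that is monotone on a translation invariant event is almost surely constant on that event.

(S2) A stationary point process is almost surely empty or infinite.

THEOREM A.1. *Let $v$ be a stationary random monospline that is almost surely a ground state in the sense of (3.1). Then $v=b_k(\cdot+U)$, where $U$ is uniform on $[0,1]$.*

Let $(t_j)$ be the knots of $v$. Their gaps are bounded, because $v$ is bounded. Adding a multiple of $B_j$ to $v$ creates no knots, so

$$\int_{\mathbb R}vB_j=0\qquad\text{for all }j.\tag{A.1}$$

LEMMA A.1. *If $k=1$, the knots are equally spaced. If $k\ge2$, then $v$ is continuous.*

PROOF. Suppose $v$ jumps at a point, which we take to be $0$. Let $v_-$ and $v_+$ be the adjacent polynomial pieces. Moving the breakpoint adds no knots, so $v_-(0)^2=v_+(0)^2$. Hence $v_+(0)=-v_-(0)\ne0$.

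If $k=1$, then by (A.1), $v(t)$ is $t$ minus the midpoint of the knot interval containing $t$. So adjacent gaps are equal.

Let $k\ge2$, and fix $z_1<\dots<z_k$. Write

$$(v_+-v_-)(\epsilon t)=\sum_ic_i(\epsilon)(t-z_i)^{k-1}.$$

Near $0$, replace $v$ by $v_-(t)+\sum_ic_i(\epsilon)(t/\epsilon-z_i)_+^{k-1}$. This adds no knots. As $\epsilon\downarrow0$, the value of the new function at $\epsilon t$ tends to $v_-(0)\{1-2\Gamma(t)\}$. Here $\Gamma$ is the distribution function of the normalized B-spline of order $k-1$ on $z_1,\dots,z_k$. Since $0<\Gamma<1$ on $(z_1,z_k)$, the integral of the square decreases by at least $c\epsilon$. This contradicts (3.1). □

For $k\ge2$, choose $F$ with $F^{(k)}=(-1)^kv$. B-splines are the Peano kernels of divided differences. So (A.1) says that every divided difference $F[t_j,\dots,t_{j+k}]$ vanishes. The Hermite interpolants of $F$ at $k$ consecutive knots therefore all coincide.

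Subtracting this polynomial, we may assume that $F$ vanishes at each knot to the order of its multiplicity. This determines $F$ uniquely, so $F$ is stationary. By Lemma A.1, $F$ is $k$ times continuously differentiable and all multiplicities are less than $k$.

LEMMA A.2. *Let $k\ge2$. Let $t^*$ be a knot of multiplicity $r$, and let $\gamma\ne0$ be the jump of $v^{(k-r)}$ there. Then $F^{(r)}(t^*)=0$. If $r\ge2$, then also*

$$(-1)^{r-1}\gamma F^{(r+1)}(t^*)\ge0.$$

PROOF. Take $t^*=0$. The singular part at $0$ of the distribution $v^{(k)}$ has the form

$$\omega(f)=\sum_{i<r}(-1)^i\gamma_if^{(i)}(0),\qquad\gamma_{r-1}=\gamma.$$

Fix real numbers $z_1,\dots,z_r$. Let $I_\epsilon f$ be the Hermite interpolant of $f$, of degree less than $r$, at $\epsilon z_1,\dots,\epsilon z_r$. Set $\omega_\epsilon(f)=\omega(I_\epsilon f)$.

For $l\ge r$, the coefficient of $t^i$ in $I_\epsilon t^l$ is $O(\epsilon^{l-i})$. The coefficient of $t^{r-1}$ equals $\epsilon\sum z_i$ when $l=r$, and it equals $\epsilon^2\{(\sum z_i)^2+\sum z_i^2\}/2$ when $l=r+1$. Thus $\omega_\epsilon-\omega$ is $O(\epsilon^d)$ on each polynomial, where $d=2$ if $\sum z_i=0$ and $d=1$ otherwise.

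Choose a combination $\omega'$ of point masses of size $O(\epsilon^d)$, placed at $k$ distinct knots to the right of $0$, such that $\omega_\epsilon-\omega+\omega'$ annihilates polynomials of degree less than $k$. This distribution is $w^{(k)}$ for a compactly supported spline $w$, and $v+w$ has no more knots than $v$.

The value $w(t)$ is obtained by applying the distribution to $(t-\cdot)_+^{k-1}/(k-1)!$. Hence $w=O(\epsilon^{k-r})$ for $|t|\le C\epsilon$, and $w=O(\epsilon^d)$ elsewhere. Since $r<k$, we get $\int w^2=o(\epsilon^d)$. Since $\omega(F)=\omega'(F)=0$, we have $\int vw=\omega_\epsilon(F)$. So (3.1) gives

$$\omega_\epsilon(F)\ge-o(\epsilon^d).$$

By Taylor's theorem,

$$\omega_\epsilon(F)=(-1)^{r-1}\gamma F^{(r)}(0)\,\frac{\epsilon\sum z_i}{r}+O(\epsilon^2).$$

The sum $\sum z_i$ can have either sign, so $F^{(r)}(0)=0$. If $r\ge2$, choose the $z_i$ with sum zero and not all zero. Then

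$$\omega_\epsilon(F)=(-1)^{r-1}\gamma F^{(r+1)}(0)\,\frac{\epsilon^2\sum z_i^2}{2r(r+1)}+o(\epsilon^2),$$

and the second assertion follows. □

LEMMA A.3. *Let $k\ge2$. Almost surely, all knots are simple, all jumps of $v^{(k-1)}$ are negative, $F=F'=0$ at the knots, and $F>0$ elsewhere.*

PROOF. Let $S(t)$ be the number of sign changes in

$$F(t),\ F'(t),\ \dots,\ F^{(2k)}(t).$$

It is defined off a locally finite set, because $F$ is piecewise a polynomial of exact degree $2k$. By the Budan–Fourier theorem, $S$ is nonincreasing between knots and drops at each zero of $F$ there.

Consider a knot of multiplicity $r$. The derivatives of order $i<2k-r$ are continuous there. If such an $F^{(i)}$ vanishes at the knot, then $F^{(i)}$ and $F^{(i+1)}$ have opposite signs just to the left and equal signs just to the right. If all these derivatives vanish, $S$ drops from at least $2k-r$ to at most $r$.

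Otherwise, let $i_0$ and $i_1$ be the first and last $i<2k-r$ for which $F^{(i)}$ is nonzero at the knot. As $t$ crosses the knot from left to right:

- the entries of orders $0,\dots,i_0$ lose $i_0$ sign changes, and $i_0\ge r+1$ by Lemma A.2;
- the entries of orders $i_0,\dots,i_1$ gain no sign changes;
- the entries of orders $i_1,\dots,2k$ have at most $r+1$ sign changes on the right.

Hence $S$ is nonincreasing on $\mathbb R$. By (S1), it is constant.

It follows that $F$ has no zeros between knots. At each knot $i_0=r+1$, and the last group has no sign changes on the left and exactly $r+1$ on the right. The absence of changes on the left forces $i_1=2k-r-1$.

The two end entries of the last group keep their signs across the knot, so $r+1$ is even. The entry $F^{(2k-r)}$ has the sign of $F^{(2k)}$ on the left and the opposite sign on the right. Since $(-1)^kF^{(2k)}=k!$, the jump $\gamma$ of $v^{(k-r)}$ is negative.

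All zeros of $F$ have even order, so $F$ has one sign. The stationary process

$$\sum_{i<k}(-1)^iF^{(i)}v^{(k-1-i)}$$

is continuous at the knots and has derivative $k!F-v^2$ between them. It would be strictly decreasing on the event $F\le0$. By (S1), $F\ge0$ almost surely.

Thus at each knot $r$ is odd, $\gamma<0$ and $F^{(r+1)}>0$. By Lemma A.2, this is possible only if $r=1$. □

LEMMA A.4. *Let $k\ge2$. Almost surely, the knots are equally spaced.*

PROOF. For real $z$, set $D=F(\cdot+z)-F$. Color the points $t_j$ red and the points $t_j-z$ blue. By Fubini's theorem, there is a countable dense set $\mathcal Z$ of values of $z$ for which, almost surely, no point has both colors.

Let $z\in\mathcal Z$. By Lemma A.3, $D>0$ at red points and $D<0$ at blue points. Also, $D^{(2k-1)}$ is a step function, which jumps in one direction at red points and in the other direction at blue points.

A *block* is the interval from the first point of a maximal red run to the last point of the following blue run. The derivative $D'$ is negative somewhere in each block and positive somewhere between consecutive blocks. Call a block *special* if it contains points $y_1<y_2<y_3$ with

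$$\max\{D'(y_1),D'(y_3)\}<\min\{0,D'(y_2)\}.\tag{A.2}$$

Take $N$ consecutive blocks, of which $N'$ are special, together with the gaps that adjoin them. On this interval $D''$ takes alternating signs at $2N+2N'$ successive points. By repeated use of the mean value theorem, $D^{(2k-1)}$ has at least

$$2N+2N'-1-(2k-3)$$

sign changes there. But it is monotone on each of $2N$ consecutive subintervals, so it has at most $2N$ sign changes. Hence $N'\le k-1$.

There are therefore only finitely many special blocks on the line. By (S2), almost surely there are none, simultaneously for all $z\in\mathcal Z$.

Set $d_j=t_{j+1}-t_j$. Choose a countable dense set of levels $u$ that almost surely are not attained by any $d_j$. For each such $u$, the knots at which the gap sequence crosses $u$ form a stationary point process. Upcrossings and downcrossings alternate. So, by (S2), if the gaps are not all equal, there are $u$, $i$ and $j$ with

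$$d_{i-1}<u<d_i,\qquad d_{j-1}>u>d_j.$$

Set $z_0=t_j-t_i$. For $z=z_0$, the point $t_{i-1}$ is red only, $t_i$ has both colors, and $t_i+d_j$ is blue only. No other colored point lies between them. Hence

$$D(t_{i-1})>0,\qquad D(t_i)=D'(t_i)=0,\qquad D(t_i+d_j)<0.$$

So (A.2) holds with $y_2=t_i$, some $y_1\in(t_{i-1},t_i)$ and some $y_3\in(t_i,t_i+d_j)$.

Now take $z\in\mathcal Z$ slightly smaller than $z_0$. The strict inequality (A.2) persists. The points

$$t_{i-1},\quad t_i,\quad t_j-z,\quad t_{j+1}-z$$

are consecutive and are colored red, red, blue, blue. They lie in one block, which contains $y_1,y_2,y_3$ and is therefore special. This is a contradiction. □

PROOF OF THEOREM A.1. By Lemmas A.1, A.3 and A.4, the knots are simple and form a progression $t_0+d\mathbb Z$. The monospline

$$v^*=d^kb_k((\cdot-t_0)/d)$$

has the same knots. It also satisfies (A.1), because it is periodic with mean zero and the $B_j$ are translates that sum to one. So $u=v-v^*=\sum_j\gamma_jB_j$ has bounded coefficients and is orthogonal to every $B_j$.

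Set $u_N=\sum_{|j|\le N}\gamma_jB_j$. By the coefficient bound of Section 2.2,

$$c\sum_{|j|\le N}\gamma_j^2\le\int u_N^2=-\int u_N(u-u_N)\le C\max_{||j|-N|\le k}\gamma_j^2.$$

The right side is bounded, so $(\gamma_j)$ is square summable. The right side then tends to zero, and hence $v=v^*$.

By the definition of $a$, the cost of $v^*$ per unit length in (3.1) is

$$\frac{d^{2k}}{2k}+\frac1d.$$

This has its unique minimum at $d=1$. Replacing $v$ by $b_k$ on a long interval adds at most $2k$ knots at the two ends, so (3.1) forces $d=1$.

Thus $v=b_k(\cdot+U)$ for some $U\in[0,1)$. By stationarity, the law of $U$ is invariant under translation modulo 1, and so it is uniform. □
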